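\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eu}{\mathrm{e}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{observ}[theorem]{Observation}

\begin{document}
\title{The Limits of Rounding Pre-selected Paths\\ in Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One way to route circuits is to select a few candidate paths for each
input-output pair, solve a packing linear program over them, and round.
Madan and Sen obtain congestion $O(\log\log n/\log\log\log n)$ in this way on
butterfly networks with $n$ inputs and $O(n\log n)$ edges. We show that this
order cannot be improved by any rounding method, on any bounded-degree network
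of that size, with any polylogarithmic number of pre-selected paths per pair.
This holds even if only a constant fraction of a random permutation has to be
routed.

More generally, we find the trade-off between size, congestion and the number
of paths. Let $\ln^{C_0}n\le k\le n$, where $C_0$ is an absolute constant, and
let $1\le b\le\ln n$. The smallest bounded-degree network that routes every
permutation with congestion $b$, using $k$ pre-selected paths per pair, has
\[
\Theta\left(\frac{n\ln n}{b}\Big(\frac{\ln n}{\ln k}\Big)^{1/b}\right)
\]
edges. In particular, bounded-degree networks with $O(n\log n)$ edges need
$n^{\Omega(1)}$ paths per pair to achieve constant congestion. The lower bound
applies to directed and undirected networks and to paths of any length. We
also give applications to rearrangeable networks and to integral
semi-oblivious routing on the hypercube.
\end{abstract}

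\section{Introduction}

Circuit switching over a given set of candidate paths is a packing integer
program. With one variable for each path $P$, it reads
\[
\text{Maximize }\sum_P x_P\quad\text{subject to}\quad
\sum_{P\ni e}x_P\le b\ \text{ for every edge }e,\qquad x_P\in\{0,1\},
\]
where at most one path is chosen for each request. The parameter $b$ is the
\emph{congestion}. Given a fractional solution of congestion 1 on $m$ edges,
the rounding of Raghavan and Thompson \cite{RT} gives congestion
$O(\log m/\log\log m)$. For short paths the Lov\'asz Local Lemma does better
\cite{LRS}.

Madan and Sen \cite{MS} combine the Local Lemma with a Brownian walk. In their
application to switching circuits \cite[Theorem 5.1]{MS}, each of the $n$
inputs of a butterfly network issues $\log n$ requests. Each request gets one
path, through a random intermediate node. They round the fractional solution
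to $\Omega(n)$ circuits with congestion $O(\log\log n/\log\log\log n)$.
Cole et al.\ \cite{Cole} had reached the same congestion for permutations by
giving each request two random paths.

The Bene\v{s} network \cite{Ben} also has $O(n\log n)$ edges, and it routes
every permutation with congestion 1. It does so by choosing among $\Theta(n)$
paths for each pair. One may therefore hope to improve the bound of \cite{MS}
with a better rounding method, a few more paths, or a better network.
Worst-case integrality gaps such as those of \cite{CGKT} do not rule this out,
since they concern networks built to be hard. Here the network is ours to
design. We prove a lower bound that holds for all networks and all path
selections, and we give a construction that meets it.

\subsection{Main results and some applications}

A \emph{network} is a directed or undirected graph with $n$ input vertices and
$n$ further output vertices. Parallel edges are allowed. We write $m$ for the
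number of edges and $\Delta\ge3$ for an upper bound on the number of edges at
a vertex. Paths are simple and respect directions. A \emph{$k$-path system}
lists at most $k$ paths from each input to each output. A request is an
input-output pair, and it is routed by choosing one of its listed paths. The
parameters $b,k,h,s$ are positive integers, and $n$ is always sufficiently
large.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that the following holds. Fix
$\Delta\ge3$, and let $\ln^{C_0}n\le k\le n$ and $b\le\ln n$. Among networks
of degree at most $\Delta$ in which some $k$-path system routes every
permutation with congestion at most $b$, the least number of edges is
\[
\Theta\left(\frac{n\ln n}{b}\Big(\frac{\ln n}{\ln k}\Big)^{1/b}\right).
\]
The implied constants depend only on $\Delta$. The upper bound is attained by
a directed acyclic network of degree at most 3.
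\end{theorem}

The lower bound also holds for random traffic, for partial routings, and for
small $k$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Fix a
network and $h$ path systems in it, each a $k$-path system. Draw $h$
independent uniformly random permutations, and let the requests of the $i$-th
permutation use the $i$-th system. Put $\ell=\ln n/\ln\Delta$. Let
$b\le\sqrt n$, $s\le hn$ and $hkn/s\le n^{1/5}$. If
\begin{equation}\label{eq:lower}
m<c\,\frac{s\ell}{b}\left(\frac{\ell}{\ln(2hkn/s)}\right)^{1/b},
\end{equation}
then, with probability at least $1-2^{-s}$, no $s$ of the $hn$ requests can be
routed together with congestion at most $b$.
\end{theorem}

\noindent{\bf Remark} (i) The theorem says that no good integral solution
exists, so it applies to every rounding method, whatever its running time.\\
(ii) The path systems may be random, provided that they are independent of the
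permutations. We simply condition on them.\\
(iii) Our construction needs $k\ge\ln^{C_0}n$. We do not claim that the size
formula is tight for smaller $k$.

\begin{cor}\label{cor:threshold}
Consider networks of bounded degree with $O(n\ln n)$ edges.
\begin{enumerate}
\item[(i)] In the setting of Theorem~\ref{thm:lower}, let
$h,k\le\ln^{O(1)}n$. With high probability, routing $\Omega(n)$ requests needs
congestion at least $(1-o(1))\ln\ln n/\ln\ln\ln n$.
\item[(ii)] For $k=\lceil\ln^{C_0}n\rceil$, some such network has a $k$-path
system that routes every permutation with congestion at most
$(1+o(1))\ln\ln n/\ln\ln\ln n$.
\item[(iii)] Such networks can be built to route every permutation with
constant congestion from a $k$-path system if and only if $k=n^{\Omega(1)}$.
\end{enumerate}
\end{cor}

Thus the congestion in \cite[Theorem 5.1]{MS} has the optimal order, and the
best leading constant over all networks and polylogarithmic path systems is 1.
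Section~\ref{sec:app} also shows that the higher throughput stated in
\cite[Theorem 5.2]{MS} cannot be obtained by rounding their program.

\subsection{An overview and related work}

The lower bound has two stages. If random traffic can often be routed, then
the candidate paths contain very many integral solutions. We reveal part of a
random solution and look at the conditional law $\nu$ of the next path. Under
$\nu$ the destination is still uncertain, and independent samples from $\nu$
rarely overload an edge (Lemma~\ref{lem:entropy}). In the second stage we show
that these two properties force the network to be large
(Lemma~\ref{lem:coding}). The difficulty is that paths may travel together for
a long time, so that one conflict is counted at many edges. We use such long
overlaps to encode the destination in few bits.

The construction samples paths from a layered expander. A potential function
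ensures that a random path remains usable with probability
$\Omega(k^{-1/2})$, so $k$ samples are very likely to contain one.

The classical $\Omega(n\log n)$ size bound for permutation networks goes back
to Shannon \cite{Sha} and does not depend on the number of paths. Factors of
the form $\log^{1/b}n$ are known for the butterfly. They appear in Koch's
analysis of greedy circuit switching \cite{Koch}, in the algorithm of Maggs
and Sitaraman \cite{MSi}, and in the wormhole routing bounds of Cole, Maggs
and Sitaraman \cite{CMS}. These results are the closest to ours, but they use
the structure of the butterfly and of its paths. Lower bounds for oblivious
routing \cite{BH,ALMN} hold in general networks, but they do not allow the
requests to coordinate their choices.

Coordinated choice among pre-selected paths is known as \emph{semi-oblivious
routing}. Hajiaghayi, Kleinberg and Leighton \cite{HKL} prove lower bounds for
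particular graphs, including grids and series-parallel graphs. Zuzic, Haeupler
and Roeyskoe \cite{ZHR} show that $O(\log n)$ paths per pair give a
polylogarithmic competitive ratio for permutations in undirected graphs. They
also construct graphs in which $o(\log n/\log\log n)$ paths do not. To our
knowledge, no superconstant lower bound was known that holds for every
bounded-degree network of size $O(n\log n)$ with polylogarithmically many
paths per pair.

Several of our tools are borrowed. Conditioning on a few variables to remove
correlations is standard; see Raghavendra and Tan \cite{RTan}. Kozma and
Samotij \cite{KS} use it for an entropy version of the hypergraph container
method \cite{BMS,ST}, and Lemma~\ref{lem:entropy} is in that spirit.
Lemma~\ref{lem:graph} is a weighted form of the bound on diameter in terms of
minimum degree \cite{EPPT}. Lemma~\ref{lem:walk} is a variant of the expander
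walk estimate in \cite{AFWZ}. Exponential load potentials are used for circuit
routing in \cite{AAFPW}. Sampling paths and repeatedly routing a constant
fraction follows \cite{ZHR}, and the recursion through concentrators follows
\cite{Pip}.

\section{The framework and notation}

Entropies use natural logarithms. The letters $c,C$ denote positive absolute
constants that may change from line to line.

An \emph{item} is a path from an input to an output, possibly with a label, so
that one path may occur as several items. An item $P$ has input $\sigma(P)$,
output $\tau(P)$ and edge incidence vector $\one_P\in\{0,1\}^m$. We write
$|P\cap P'|$ for the number of edges common to two items. A
\emph{$b$-packing} is a set of items of which at most $b$ use any one edge.

Let $\nu$ be a probability distribution on a finite set of items. We compare
two quantities. The first is the conditional entropy $H_\nu(\tau\mid\sigma)$
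of the output given the input. The second is
\[
\Psi(\nu)=\sum_e\ \sum_{Q_0,\dots,Q_b\ni e}
\frac{\nu(Q_0)\cdots\nu(Q_b)}{\max_{i<i'}|Q_i\cap Q_{i'}|}.
\]
The inner sum is over all ordered tuples of items that use $e$, with
repetitions allowed. Thus $\Psi$ counts the collisions of $b+1$ independent
samples, with a discount for long overlaps.

\begin{observ}\label{obs:degree}
A directed network of any degree with $m\ge n$ edges can be turned into one of
degree at most 3 with $O(m)$ edges. A $k$-path system becomes a $k$-path
system, and a routing with at most $b$ paths through each vertex becomes a
routing of congestion at most $b$. Acyclicity is preserved.
\end{observ}

To see this, replace each vertex by a binary tree that collects its incoming
edges, followed by one edge, followed by a binary tree that feeds its outgoing
edges.

\section{Entropy analysis}

\subsection{Many packings imply few collisions}

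\begin{lemma}\label{lem:entropy}
Let $\mathcal U$ be a set of items with at most $M$ items for each
input-output pair. Let $s\ge24b$ and $K>0$. Suppose that at least
$(n^2M\eu^{-K})^s$ sequences of $s$ distinct items of $\mathcal U$ form
$b$-packings. Then there is a random distribution $\nu$ on $\mathcal U$ with
\[
\E\,H_\nu(\tau\mid\sigma)\ge\ln n-2K
\qquad\text{and}\qquad
\E\,\Psi(\nu)\le64\,b^3\Big(\frac{8b}{s}\Big)^bK.
\]
\end{lemma}

\begin{proof}
Let $(P_1,\dots,P_s)$ be uniform among all these sequences, and put
$X_j=(P_1,\dots,P_j)$. Call a sequence $Y$ of length $j$ \emph{possible} if
$\Pr[X_j=Y]>0$. For a possible $Y$ with $j<s$, let $\nu_Y$ be the law of
$P_{j+1}$ given $X_j=Y$. By symmetry, $\nu_Y$ is also the conditional law of
every later item, and it does not depend on the order of $Y$. At most $b$
later items use an edge $e$, so
\begin{equation}\label{eq:load}
\sum_{P\ni e}\nu_Y(P)\le\frac{b}{s-j}.
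\end{equation}

\emph{Choosing how much to reveal.} The numbers $H_j=H(P_{j+1}\mid X_j)$, for
$0\le j<s$, are nonincreasing and at most $\ln(n^2M)$. Their sum is at least
$s(\ln(n^2M)-K)$. Hence
\begin{equation}\label{eq:Hj}
H_j\ge\ln(n^2M)-2K\qquad\text{for }j\le s/2.
\end{equation}
Put $I_j=H_j-H_{j+1}=I(P_{j+1};P_{j+2}\mid X_j)$. By \eqref{eq:Hj}, the $I_j$
with $j<\lfloor s/2\rfloor$ sum to at most $2K$. The range
$s/4\le j<\lfloor s/2\rfloor$ contains at least $s/(4b)-3\ge s/(8b)$ disjoint
blocks of $b$ consecutive integers. We can therefore fix $j\in[s/4,s/2]$ with
\begin{equation}\label{eq:block}
I_j+\dots+I_{j+b-1}\le16bK/s.
\end{equation}
Take $\nu=\nu_{X_j}$. The chain rule gives
$H_j\le\ln n+\E H_\nu(\tau\mid\sigma)+\ln M$. With \eqref{eq:Hj}, this proves
the first assertion.

\emph{Repelling pairs.} Say that an ordered pair $(P,P')$ \emph{repels at
$Y$} if $\nu_Y(P)>0$ and
\[
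\nu_{YP}(P')<\Big(1-\frac1{2b}\Big)\nu_Y(P').
\]
Let $\varphi(x)=x\ln x-x+1$. The mutual information of the two items that
follow $Y$ is
\[
\sum_{P,P'}\nu_Y(P)\nu_Y(P')\,
\varphi\!\left(\frac{\nu_{YP}(P')}{\nu_Y(P')}\right),
\]
where the sum is over the support of $\nu_Y$. We have $\varphi\ge0$, and
$\varphi(x)\ge(1-x)^2/2$ on $[0,1]$. Define
\[
R_e(Y)=\sum_{\substack{(P,P')\text{ repels at }Y\\ e\in P\cap P'}}
\frac{\nu_Y(P)\nu_Y(P')}{|P\cap P'|}.
\]
A repelling pair contributes at most $\nu_Y(P)\nu_Y(P')$ to $\sum_eR_e(Y)$.
Thus, for all $i\le s-2$,
\begin{equation}\label{eq:repel}
\E\sum_eR_e(X_i)\le8b^2I_i.
\end{equation}

\emph{Every collision contains a repelling pair.} Fix a possible value $X$ of
$X_j$, an edge $e$, and items $Q_0,\dots,Q_b\ni e$ with all $\nu_X(Q_i)>0$.
Put $Y_a=XQ_0\cdots Q_{a-1}$. Run through $a=0,\dots,b-1$, and stop as soon as
$(Q_a,Q_r)$ repels at $Y_a$ for some $r>a$. By induction, each $Y_a$ that we
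reach is possible and satisfies
\[
\nu_{Y_a}(Q_r)\ge\Big(1-\frac1{2b}\Big)^a\nu_X(Q_r)\ge\frac12\nu_X(Q_r)
\qquad\text{for all }r\ge a.
\]
If we never stopped, this would also hold for $a=b$. Then $XQ_0\cdots Q_b$
would be possible, although it has $b+1$ items on $e$. So we stop at some $a$
and $r$, and for these
\[
\prod_{i=0}^b\nu_X(Q_i)\le2^{b+1}\Pr[X_{j+a}=Y_a\mid X_j=X]\;
\nu_{Y_a}(Q_a)\,\nu_{Y_a}(Q_r)\prod_{i>a,\ i\ne r}\nu_X(Q_i).
\]

\emph{Summing over collisions.} The denominator in $\Psi$ is at least
$|Q_a\cap Q_r|$, and there are at most $b$ choices of $r$. By \eqref{eq:load},
summing over each of the $b-1-a$ items in the last product gives a factor of
at most $4b/s$. Therefore
\[
\E\Psi(\nu)\le2^{b+1}b\sum_{a=0}^{b-1}\Big(\frac{4b}{s}\Big)^{b-1-a}
\sum_e\E\big[\,\one\{P_{j+1},\dots,P_{j+a}\ni e\}\,R_e(X_{j+a})\big].
\]
Condition on the set of items in $X_{j+a}$. This fixes $R_e(X_{j+a})$ and
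leaves the order uniform. At most $b$ of these items use $e$, so the indicator
has conditional expectation at most $(b/j)^a\le(4b/s)^a$. Now
\eqref{eq:repel} and \eqref{eq:block} give
\[
\E\Psi(\nu)\le2^{b+1}b\Big(\frac{4b}{s}\Big)^{b-1}\cdot8b^2\cdot\frac{16bK}{s}
=64\,b^3\Big(\frac{8b}{s}\Big)^bK.\qedhere
\]
\end{proof}

\subsection{Uncertain destinations imply many collisions}

\begin{lemma}\label{lem:coding}
For every network, every $b\ge1$ and every distribution $\nu$ on items,
\[
\Psi(\nu)\ge\frac{m}{b^2}
\left(\frac{c\,H_\nu(\tau\mid\sigma)}{m\ln\Delta}\right)^{b+1}.
\]
\end{lemma}

We need the following fact about graphs, which is proved in the appendix.

\begin{lemma}\label{lem:graph}
In a finite connected simple graph, let $D(v)$ be the degree of $v$ plus one.
Any two vertices are joined by a path $\Gamma$ with
$\sum_{v\in\Gamma}D(v)^{1/4}\le C\sum_uD(u)^{-3/4}$, where the second sum is
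over all vertices.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:coding}]
We consider only items in the support of $\nu$. The letter $T$ ranges over
$1,2,4,\dots$

\emph{Step 1: bundles.} Let $\alpha$ be a function on the items through $e$
with $0\le\alpha\le\nu$, and write $|\alpha|=\sum_P\alpha(P)$. Call $\alpha$ a
\emph{$T$-bundle at $e$} if
\[
\Big\|\sum_P\alpha(P)\one_P\Big\|_2\le\sqrt T\,|\alpha|.
\]
For $\alpha\ne0$, this says that two independent samples from
$\alpha/|\alpha|$ share at most $T$ edges on average. By compactness there is
a $T$-bundle $\alpha_{e,T}$ of largest mass, and we call its mass $a_{e,T}$.
We will show that for some $T$,
\begin{equation}\label{eq:goal}
\sum_ea_{e,T}^2\ge\frac{T}{m}
\left(\frac{c\,H_\nu(\tau\mid\sigma)}{\ln\Delta}\right)^2.
\end{equation}

This implies the lemma. Indeed, $b+1$ independent samples from a nonzero
$T$-bundle satisfy $\E\max_{i<i'}|Q_i\cap Q_{i'}|\le\binom{b+1}2T\le b^2T$.
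Jensen's inequality and the power mean inequality give
\[
\Psi(\nu)\ge\frac1{b^2T}\sum_ea_{e,T}^{b+1}
\ge\frac{m}{b^2T}\Big(\frac1m\sum_ea_{e,T}^2\Big)^{(b+1)/2}.
\]
Now use \eqref{eq:goal} and $T^{(b+1)/2}\ge T$.

\emph{Step 2: the items left out of a bundle.} Let
$B_{e,T}=\{P\ni e:\alpha_{e,T}(P)<\nu(P)\}$. If this set is nonempty, let
$z_{e,T}\in[0,1]^m$ be the point of least Euclidean norm in the convex hull of
$\{\one_P:P\in B_{e,T}\}$. Then
\begin{equation}\label{eq:minnorm}
\langle\one_P,z_{e,T}\rangle\ge\|z_{e,T}\|_2^2>T
\qquad\text{for all }P\in B_{e,T}.
\end{equation}
The first inequality is the optimality condition for $z_{e,T}$. If the second
failed, we could add to $\alpha_{e,T}$ a small multiple of the convex
coefficients of $z_{e,T}$. By the triangle inequality, the result would be a
$T$-bundle of larger mass.

In particular, $B_{e,T}$ is empty for $T\ge m$. For $e\in P$, let $t(e,P)$ be
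the least $T$ with $P\notin B_{e,T}$. By definition,
\begin{equation}\label{eq:level}
\nu\{P\ni e:t(e,P)=T\}\le a_{e,T}.
\end{equation}

\emph{Step 3: a random walk that guesses the output.} For edges $e,f$ put
\[
W(e,f)=\frac{\one\{e\text{ and }f\text{ share an endpoint}\}}{2\Delta}
+\sum_{T:\,B_{e,T}\ne\emptyset}\frac1{2T}\,
\frac{z_{e,T}(f)^2}{\|z_{e,T}\|_2^2}.
\]
Each row of $W$ sums to at most 2. Hence
$\gamma(e)=1+\sum_f(W(e,f)+W(f,e))$ satisfies $\sum_e\gamma(e)\le5m$.

Given an input $\sigma$, start at a uniformly random edge incident with it.
From an edge $e$, move to $f$ with probability $(W(e,f)+W(f,e))/\gamma(e)$.
With the remaining probability $1/\gamma(e)$, stop and return a random
endpoint of $e$. Let $q(\tau\mid\sigma)$ be the probability of returning
$\tau$. By Gibbs' inequality,
\begin{equation}\label{eq:gibbs}
H_\nu(\tau\mid\sigma)\le\sum_P\nu(P)\ln\frac1{q(\tau(P)\mid\sigma(P))}.
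\end{equation}

\emph{Step 4: shortcuts along one item.} Fix $P$. We define a connected simple
graph $G_P$ whose vertices are the edges of $P$. First join consecutive edges
of $P$.

Next consider each $e\in P$ with $t(e,P)\ge4$, and put $T=t(e,P)/2$. Then
$P\in B_{e,T}$ and $Z:=\|z_{e,T}\|_2^2>T\ge2$. Let $y_1\ge y_2\ge\cdots$ be
the coordinates of $z_{e,T}$ on the edges of $P$. They lie in $[0,1]$, and by
\eqref{eq:minnorm} they sum to at least $Z$. There is an index $J>Z/2$ with
$y_J\ge J^{-2}$, since otherwise the sum would be at most
$Z/2+\sum_{i\ge2}i^{-2}<Z$. Each of the $J$ edges $f$ that carry
$y_1,\dots,y_J$ then satisfies
\[
W(e,f)\ge\frac{J^{-4}}{2TZ}\ge\frac1{8J^6}.
\]
Join $e$ to all of these edges other than $e$ itself.

Let $D(e)$ be the degree of $e$ in $G_P$ plus one. In the case just
considered, $D(e)\ge J>t(e,P)/4$. So for every $e\in P$, and every neighbour
$f$ of $e$ in $G_P$,
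\begin{equation}\label{eq:GP}
D(e)\ge\frac{t(e,P)}4,\qquad
W(e,f)+W(f,e)\ge\frac1{8\Delta D(e)^6D(f)^6}.
\end{equation}

\emph{Step 5: the cost of guessing.} Let $\Gamma$ be the path in $G_P$ given
by Lemma~\ref{lem:graph}, from the first edge of $P$ to the last. The walk may
follow $\Gamma$, stop, and return $\tau(P)$. By \eqref{eq:GP},
\[
q(\tau(P)\mid\sigma(P))\ge
\prod_{e\in\Gamma}\frac1{8\Delta\,\gamma(e)D(e)^{12}}.
\]
We have $\ln(8\Delta D^{12})\le CD^{1/4}\ln\Delta$. Also
$x\le D^{1/4}+x^4D^{-3/4}$ for all $x\ge0$. Taking $x=\ln\gamma$ gives
$\ln\gamma\le D^{1/4}+C\sqrt\gamma\,D^{-3/4}$. Lemma~\ref{lem:graph}, the
bound $\gamma\ge1$ and \eqref{eq:GP} now yield
\[
\ln\frac1{q(\tau(P)\mid\sigma(P))}
\le C\ln\Delta\sum_{e\in P}\frac{\sqrt{\gamma(e)}}{D(e)^{3/4}}
\le C\ln\Delta\sum_{e\in P}\frac{\sqrt{\gamma(e)}}{t(e,P)^{3/4}}.
\]
Average over $P$. By \eqref{eq:gibbs}, \eqref{eq:level} and Cauchy--Schwarz,
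\begin{align*}
H_\nu(\tau\mid\sigma)
&\le C\ln\Delta\sum_TT^{-3/4}\sum_ea_{e,T}\sqrt{\gamma(e)}\\
&\le C\sqrt{5m}\,\ln\Delta\sum_TT^{-1/4}
\Big(\frac1T\sum_ea_{e,T}^2\Big)^{1/2}.
\end{align*}
Since $\sum_TT^{-1/4}$ converges, \eqref{eq:goal} holds for some $T$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal U$ consist of the paths of all $h$ systems, each labelled by its
system, so that $M=hk$. Fix a set of $s$ items, of which $s_i$ have label $i$.
It can serve $s$ distinct requests only if all $s_i\le n$, and then it does so
with probability at most
\[
\prod_i\frac{(n-s_i)!}{n!}\le\Big(\frac{\eu}{n}\Big)^s.
\]
Suppose that $s$ requests can be routed with probability more than $2^{-s}$.
By the union bound there are at least $(n/2\eu)^s$ $b$-packings of size $s$.
They give at least $(ns/2\eu^2)^s$ ordered sequences. So
Lemma~\ref{lem:entropy} applies with
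\[
K=\ln(2\eu^2hkn/s)\le\min\big\{4\ln(2hkn/s),\ \tfrac14\ln n\big\};
\]
note that $s\ge n^{4/5}\ge24b$. The resulting $\nu$ has
$\E H_\nu(\tau\mid\sigma)\ge\frac12\ln n$. By Lemma~\ref{lem:coding} and
Jensen's inequality,
\[
\frac m{b^2}\Big(\frac{c\ell}{m}\Big)^{b+1}\le\E\Psi(\nu)
\le64\,b^3\Big(\frac{8b}s\Big)^bK.
\]
Take $b$-th roots. Since $(64b^5/c)^{1/b}$ is bounded, we get
$m\ge c\,(s\ell/b)(\ell/K)^{1/b}$. This contradicts \eqref{eq:lower} if the
constant there is small enough.
\end{proof}

\section{A matching construction using random walks}

For every large $N$ there is a 100-regular multigraph on $N$ vertices whose
symmetric transition matrix $R$ has norm at most $1/4$ on the vectors
orthogonal to $\one$ \cite{Fri}. Put $L=\lceil\ln(64N)\rceil$. Let
$\mathcal L_N$ be the directed graph with layers $0,\dots,2L$, each a copy of
the vertex set, in which consecutive layers are joined according to this
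multigraph. Layers $1,\dots,2L-1$ are the \emph{inner} layers. All entries of
$R^{2L}$ are within $4^{-2L}<1/N$ of $1/N$. In particular, every vertex of
layer 0 has a path to every vertex of layer $2L$.

\subsection{Avoiding loaded vertices}

\begin{lemma}\label{lem:walk}
Let $g$ be a $[0,1]$-valued function on the vertices of $\mathcal L_N$ that
vanishes outside the inner layers. Suppose that its sum over each layer is at
most $\rho\le N/16$, and let $\Phi$ be its total sum. Put
$p=\frac1{32}\eu^{-4\Phi/N}$. After excluding at most $4\rho$ vertices $x$ of
layer $0$ and at most $4\rho$ vertices $y$ of layer $2L$, a uniformly random
path $P$ from $x$ to $y$ satisfies
\[
\Pr\Big[\prod_{v\in P}(1-g(v))\ge p\Big]\ge p.
\]
\end{lemma}

\begin{proof}
Let $g_i$ be the restriction of $g$ to layer $i$, let $\epsilon_i\le1/16$ be
its mean, and put $F_i=I-\mathrm{diag}(g_i)$. For a nonnegative vector, let
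$a$ and $w$ be the lengths of its components parallel and orthogonal to
$\one$. Since $\|g_i\|_2^2\le N\epsilon_i$, applying $RF_i$ gives new values
\begin{equation}\label{eq:step}
a'\ge(1-\epsilon_i)a-\sqrt{\epsilon_i}\,w,\qquad
w'\le\tfrac14(w+\sqrt{\epsilon_i}\,a).
\end{equation}
If the ratio $r=w/a$ is at most $1/4$, it follows that
\begin{equation}\label{eq:cone}
a'\ge(1-\epsilon_i-r\sqrt{\epsilon_i})\,a\ge\tfrac78a,\qquad
r'\le\tfrac12(r+\sqrt{\epsilon_i})\le\tfrac14.
\end{equation}

Consider $u=(RF_1)\cdots(RF_{L-1})\one$, and let $\beta$ be the mean of its
entries. The ratio starts at 0, so by \eqref{eq:cone} it never exceeds
$\sqrt{\rho/N}$. Also $r'^2\le(r^2+\epsilon_i)/2$, so the squares of the
successive ratios sum to at most $\sum_{i<L}\epsilon_i$. By Cauchy--Schwarz,
the losses $\epsilon_i+r\sqrt{\epsilon_i}$ sum to at most
$2\sum_{i<L}\epsilon_i$. Each loss is at most $1/8$. Hence
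\[
\beta\ge\exp\Big(-4\sum_{i<L}\epsilon_i\Big),\qquad
\beta\ge(7/8)^L,\qquad
\|u-\beta\one\|_2^2\le\beta^2\rho.
\]
We exclude the at most $4\rho$ vertices $x$ with $u(x)<\beta/2$.

For any other $x$, let $\xi=(RF_{L-1})\cdots(RF_0)\delta_x$, where $\delta_x$
is the unit vector at $x$. By transposition,
$a(\xi)=u(x)/\sqrt N\ge\beta/(2\sqrt N)$. We claim that
$w(\xi)\le a(\xi)/4$. If not, then by \eqref{eq:cone} we have $w>a/4$ at every
stage from $\delta_x$ to $\xi$. By \eqref{eq:step}, $w$ is then at least
halved in each step, and so $a(\xi)<4\cdot2^{-L}$. This contradicts
$a(\xi)\ge(7/8)^L/(2\sqrt N)$, because $(7/4)^L\ge8\sqrt N$.

Argue in the same way from layer $2L$. For all but $4\rho$ vertices $y$, this
gives a vector $\eta$ on layer $L$ with the corresponding properties. We have
$\langle\xi,\eta\rangle\ge\frac{15}{16}a(\xi)a(\eta)$. Also
$\|\sqrt{g_L}\,\xi\|_2\le\sqrt{\epsilon_L}\,a(\xi)+w(\xi)\le a(\xi)/2$, and
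likewise for $\eta$. Therefore
\[
\langle\xi,F_L\eta\rangle\ge\tfrac12a(\xi)a(\eta)\ge\frac{\eu^{-4\Phi/N}}{8N}.
\]
The left side equals $R^{2L}(x,y)\,\E\prod_{v\in P}(1-g(v))$, and
$R^{2L}(x,y)\le2/N$. So the product has mean at least $2p$. It lies in
$[0,1]$, and the lemma follows.
\end{proof}

\subsection{Routing a constant fraction}

A \emph{partial permutation} is a set of requests with distinct inputs and
distinct outputs.

\begin{lemma}\label{lem:fraction}
Let $\ln^3n\le k\le n$ and $b\le2\ln n$, and put $\Lambda=\ln n/\ln k$. There
is a directed acyclic network with $O(\Lambda^{1/b}n\ln n/b)$ edges and a
$k$-path system with the following property. From every partial permutation of
size $r$, at least $r/40$ requests can be routed with at most $b$ paths
through each vertex.
\end{lemma}

\begin{proof}
Put $\theta=\eu^2\Lambda^{1/b}$ and $N=\lceil56\theta n/b\rceil$, so that
$L\le3\ln n$. Join each input to one vertex in layer 0 of $\mathcal L_N$, with
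at most $b$ inputs for each vertex. Attach the outputs to layer $2L$ in the
same way. The size is as claimed, and only inner vertices can be overloaded.
For each input-output pair, independently, list $k$ independent uniformly
random paths.

We route requests one at a time. Suppose that $t\le n$ have been routed, and
let $\lambda(v)$ be the number of their paths through an inner vertex $v$.
Define
\[
G(x)=\frac{\theta^x-1}{\theta^b-1},\qquad
g^*(v)=\eu^{b(1-t/n)}G(\lambda(v)),\qquad
g(v)=\min\{1,g^*(v)\},
\]
and let $g^*=g=0$ at all other vertices. We maintain
\begin{equation}\label{eq:inv}
\lambda(v)\le b\ \text{ for all inner }v,\qquad
\sum_vg^*(v)\le\frac N8\ln k.
\end{equation}
This holds when $t=0$. Call a path \emph{cheap} if
$\prod_{v\in P}(1-g(v))\ge1/k$.

\emph{Adding a cheap path preserves \eqref{eq:inv}.} On a cheap path we have
$g<1$. Hence $g=g^*$ and $\lambda<b$ on its inner vertices, and
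$\sum_{v\in P}g^*(v)\le\ln k$. Note that
\[
G(x+1)-G(x)\le\theta\Big(G(x)+\frac1{\theta^b-1}\Big),
\qquad\frac{\eu^b}{\theta^b-1}\le\frac1\Lambda.
\]
So raising the loads on $P$ increases $\sum_vg^*(v)$ by at most
\[
\theta\Big(\ln k+\frac{2L}\Lambda\Big)\le7\theta\ln k
\le\frac bn\cdot\frac N8\ln k.
\]
Raising $t$ then multiplies the sum by $\eu^{-b/n}$, and
$(1+b/n)\eu^{-b/n}\le1$.

\emph{Most requests have many cheap paths.} We have $g(v)\le2\lambda(v)/b$.
This is clear for $\lambda(v)\ge b/2$. For smaller loads it follows from the
convexity of $G$, since $G(0)=0$ and $G(b/2)\le\theta^{-b/2}\le\eu^{-b}$. So
Lemma~\ref{lem:walk} applies with $\rho=2t/b\le N/16$, and \eqref{eq:inv}
gives $p\ge k^{-1/2}/32\ge1/k$. Call a terminal \emph{bad} if it is attached
to an excluded vertex. There are at most $8t$ bad inputs and $8t$ bad outputs.
For a request with no bad terminal, a random path is cheap with probability at
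least $k^{-1/2}/32$.

\emph{A union bound.} Fix a partial permutation of size $r\ge1$, and make
$r_0=\lceil r/20\rceil$ trials. In each trial, take the first untried request
with no bad terminal. One exists, because fewer than $17r/20$ requests are
ruled out. Reveal its list, and route it on a cheap path if the list contains
one. The list is independent of the earlier trials, so the trial fails with
conditional probability at most $\exp(-\sqrt k/32)$. Since
$\sqrt k\ge\ln^{3/2}n$, the probability that at least half of the trials fail
is at most
\[
2^{r_0}\exp(-r_0\sqrt k/64)\le n^{-3r}.
\]
There are at most $n^{2r}$ partial permutations of size $r$, and
$\sum_{r\ge1}n^{-r}<1$. So some choice of lists works for all of them.
\end{proof}

\subsection{Routing every request}

We use Pippenger's concentrators \cite{Pip}. For every $q$ there is a
bipartite graph with $6q$ left vertices of degree at most 6 and $4q$ right
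vertices, in which every set of at most $3q$ left vertices can be matched into
the right side.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Let $n_0=n$ and $n_{j+1}=4\lceil n_j/6\rceil$. Let $J$ be
the first index with $n_J\le n/\ln n$. Then $J=O(\ln\ln n)$ and
$\sum_{j\le J}n_j=O(n)$. Stage $j$ has $n_j$ inputs and $n_j$ outputs, and
those of stage 0 are the terminals of the network.

Between the inputs and outputs of stage $j$, place internally disjoint copies
of the network of Lemma~\ref{lem:fraction} with parameters $n_j$,
$k'=\lceil\sqrt k\rceil$ and $b$. Its hypotheses hold when $C_0\ge6$. Use 30
copies for $j<J$, and $\lceil40\ln n\rceil$ copies for $j=J$. Join the inputs
of stage $j$ to those of stage $j+1$ by a concentrator, dropping any surplus
left vertices. Join the outputs of stage $j+1$ to those of stage $j$ by its
mirror image.

Suppose that a partial permutation is presented to a stage $j<J$. The 30
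copies, used in turn, leave at most $(39/40)^{30}n_j\le n_j/2$ requests. The
two concentrators pass these to stage $j+1$ as a partial permutation. At stage
$J$ at most $n_J/n<1$ requests remain. So every permutation is routed with at
most $b$ paths through each vertex.

A path used by this procedure is determined by a stage $j$, a copy in that
stage, $j$ concentrator edges on each side, and one of $k'$ listed paths. For
a given input-output pair, the number of such paths is at most
\[
(J+1)\,\lceil40\ln n\rceil\,36^Jk'\le\sqrt k\,\ln^{O(1)}n.
\]
This is at most $k$ if $C_0$ is large enough, and we list all of them. Since
$\ln n_j/\ln k'\le2\ln n/\ln k$, the number of edges is
\[
O(n)+O\Big(\sum_{j<J}n_j+n_J\ln n\Big)\cdot
\frac{\ln n}b\Big(\frac{\ln n}{\ln k}\Big)^{1/b}
=O\left(\frac{n\ln n}b\Big(\frac{\ln n}{\ln k}\Big)^{1/b}\right).
\]
The network is acyclic, and Observation~\ref{obs:degree} reduces its degree
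to 3.

\emph{Lower bound.} For $k\le n^{1/5}$, apply Theorem~\ref{thm:lower} with
$h=1$ and $s=n$. For larger $k$ we only need $m=\Omega(n\ln n/b)$. At most
$2\sqrt n$ outputs lie within distance $\frac12\log_\Delta n$ of any input. By
averaging, some permutation needs paths of total length $\Omega(n\ln n)$, and
this length is at most $bm$.
\end{proof}

\section{Applications of the bounds}\label{sec:app}

Throughout this section $\beta_n=\ln\ln n/\ln\ln\ln n$. For fixed $A>0$, for
$b=(A+o(1))\beta_n$ and for $\Lambda=(\ln n)^{1-o(1)}$, we have
\begin{equation}\label{eq:calc}
\Lambda^{1/b}=(\ln\ln n)^{1/A+o(1)},\qquad b=(\ln\ln n)^{1-o(1)}.
\end{equation}

\subsection{Switching circuits}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
For (i), take $s=\lceil\varepsilon n\rceil$ with a fixed $0<\varepsilon\le1$.
Then $\ell/\ln(2hkn/s)=(\ln n)^{1-o(1)}$. By \eqref{eq:calc}, condition
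\eqref{eq:lower} holds for $b=\lfloor A\beta_n\rfloor$ and every fixed $A<1$.

For (ii), Theorem~\ref{thm:main} and \eqref{eq:calc} give a network with
$o(n\ln n)$ edges for $b=\lceil A\beta_n\rceil$ and every fixed $A>1$.

For the necessity in (iii) we may assume $k\le n^{1/5}$.
Theorem~\ref{thm:lower} with $h=1$, $s=n$ and constant $b$ then gives
$\ln(2k)=\Omega(\ln n)$. Sufficiency follows from Theorem~\ref{thm:main}.
\end{proof}

Consider the program of \cite[Section 5.1]{MS} when the traffic consists of
$h=\lceil\log n\rceil$ random permutations. Once the random intermediate nodes
are fixed, this is our setting with $k=1$. The fractional value is $\Omega(n)$
at congestion 1. By Corollary~\ref{cor:threshold}, with high probability every
integral solution of value $\Omega(n)$ has congestion at least
$(1-o(1))\beta_n$.

Theorem 5.2 of \cite{MS} states that $\Omega(n\beta_n)$ circuits can be routed
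in a multi-butterfly with congestion $O(\beta_n)$, and derives this by
rounding the same kind of program. Take
$s=\lceil\varepsilon n\beta_n\rceil$ and $b=\lfloor A\beta_n\rfloor$ for any
fixed $\varepsilon,A>0$. By \eqref{eq:calc}, the right side of
\eqref{eq:lower} is $n\ln n\,(\ln\ln n)^{1/A+o(1)}$, which exceeds $m$. So for
random traffic, with high probability, no such integral solution exists. This
remains true with polylogarithmically many paths per request. It does not
exclude algorithms that search all the paths of a multi-butterfly after seeing
the traffic.

\subsection{Rearrangeable networks}

A directed network is \emph{rearrangeable} if it routes every permutation
along vertex-disjoint paths. No degree bound is imposed. We apply
Observation~\ref{obs:degree} and Theorem~\ref{thm:main} with $b=1$, noting
that our construction gives vertex-disjoint paths.

\begin{cor}
Let $\ln^{C_0}n\le k\le n$. The smallest directed network that is
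rearrangeable using only the paths of a $k$-path system has
$\Theta(n\ln^2n/\ln k)$ edges.
\end{cor}

In particular, every rearrangeable network with $O(n\log n)$ edges has an
input and an output that are joined by $n^{\Omega(1)}$ different paths.

\subsection{Semi-oblivious routing on the hypercube}

On the $n$-vertex hypercube, $O(\log n)$ paths per pair suffice to route every
permutation with polylogarithmic congestion \cite{ZHR}. With unrestricted
paths, congestion $O(1)$ is possible by projecting the Bene\v{s} network onto
the hypercube. Polylogarithmically many paths cannot match this.

\begin{cor}
Fix $\ln^{O(1)}n$ paths between each pair of vertices of the $n$-vertex
hypercube. With high probability, every integral routing of a random
permutation along these paths has congestion at least
$(\frac12-o(1))\ln\ln n/\ln\ln\ln n$.
\end{cor}

\begin{proof}
Attach a pendant input and a pendant output to each vertex. Then
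$m=O(n\ln n)$ and $\ell=\Theta(\ln n/\ln\ln n)$. With $h=1$ and $s=n$,
condition \eqref{eq:lower} holds once $(\ell/\ln 2k)^{1/b}\ge Cb\ln\ln n$. By
\eqref{eq:calc}, this is so for $b=\lfloor A\beta_n\rfloor$ and every fixed
$A<1/2$.
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Let the weight of a walk be the sum of $D(v)^{1/4}$ over its vertices. Let
$\Gamma$ be a walk of least weight between the two given vertices. It is a
path.

From each $v\in\Gamma$, move to a neighbour whose value of $D$ is at least
twice the current one, and repeat for as long as possible. Let $v^*$ be the
last vertex reached, and define $i(v)$ by $2^{i(v)}\le D(v^*)<2^{i(v)+1}$. Let
$A(v)$ consist of $v^*$ and its neighbours. Then $|A(v)|\ge2^{i(v)}$, and
every $u\in A(v)$ has $D(u)<2^{i(v)+2}$. The weights grow geometrically on the
way to $v^*$. So, writing $i=i(v)$, each $u\in A(v)$ is joined to $v$ by a
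walk of weight at most
\[
\frac{2^{(i+1)/4}}{1-2^{-1/4}}+2^{(i+2)/4}\le9\cdot2^{i/4}.
\]

For a vertex $u$ and an integer $i\ge0$, let
$\Gamma(u,i)=\{v\in\Gamma:i(v)=i,\ u\in A(v)\}$. This set is empty unless
$2^{i+2}>D(u)$. If it is nonempty, its first and last vertices on $\Gamma$ are
joined through $u$ by a walk of weight at most $18\cdot2^{i/4}$. By the
minimality of $\Gamma$, the vertices of $\Gamma(u,i)$ have total weight at
most $18\cdot2^{i/4}$. Hence
\begin{align*}
\sum_{v\in\Gamma}D(v)^{1/4}
&\le\sum_{v\in\Gamma}D(v)^{1/4}\,\frac{|A(v)|}{2^{i(v)}}
=\sum_u\sum_i2^{-i}\sum_{v\in\Gamma(u,i)}D(v)^{1/4}\\
&\le18\sum_u\ \sum_{i:\,2^{i+2}>D(u)}2^{-3i/4}
\le C\sum_uD(u)^{-3/4}.\qedhere
\end{align*}
\end{proof}

\end{document}
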